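# Image Compression in $L^1$ Without Redundant Coefficients

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The Haar transform has as many coefficients as the image has pixels, but it does not give optimal compression in the mean-absolute ($L^1$) error. The nonlinear transforms that DeVore, Jawerth, and Lucier introduced to repair this defect have one third more coefficients. It is shown that the extra coefficients are not needed. A nonlinear Haar transform is constructed that maps images with $4^m$ real pixels homeomorphically onto arrays of $4^m$ coefficients, takes linear time in both directions, and has an inverse that is Lipschitz from $\ell^1$ to $L^1$. For $1\le p<\infty$ and every image, keeping the $CN$ largest terms gives an $L^p$ error within a constant factor of the best approximation by $N$ characteristic functions of dyadic squares. The constants depend only on $p$. The coefficients characterize the Besov spaces that govern piecewise constant approximation in $L^1$, which no linear expansion does uniformly in $m$. The error bounds extend to piecewise polynomials. For $p<1$, the underlying image-by-image inequality cannot hold uniformly in $m$ for any nonredundant Haar transform built from local values that commute with the addition of constants. The optimal rate on any one of the corresponding Besov classes can still be attained.**

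*Index Terms*—**Image compression, nonlinear wavelet transforms, redundancy, greedy approximation, Besov spaces.**

## I. Introduction

Transform coders compress an image by quantizing the coefficients of a multiscale expansion. DeVore, Jawerth, and Lucier [1], building on [2] and [3], related the error of such coders to the smoothness of the image. They argued from properties of human vision that the error should be measured in $L^1$, and they showed that in this metric the Haar transform is not optimal. Their remedy was to replace the average on each dyadic square by a rounded average, a clipped average, or a median. Each of these transforms has four coefficients per square where the Haar transform has three. In this paper, we ask whether this redundancy is the price of working in $L^1$.

Let $I:=[0,1)^2$. A *square* will always be a dyadic subsquare of $I$ with sidelength $2^{-k}$, $0\le k\le m$, and we call $k$ its *level*. The squares of level $m\ge1$ are *pixels*. An *image* is a real function that is constant on each pixel, and $V_m$ is the space of images. We write $\|\cdot\|_p$ for the $L^p(I)$ norm. We measure a coder against
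$$E_N(f)_p:=\inf\Big\{\Big\|f-\sum_{Q\in\Lambda}a_Q\chi_Q\Big\|_p:\ \#\Lambda\le N\Big\},$$
where both the set $\Lambda$ of squares and the numbers $a_Q$ are free.

There are three questions to answer.

1) Is the fourth coefficient needed to recover the image?
2) Can it be left out when the other three are quantized?
3) For which $p$ can one nonredundant transform be near best for every image?

The answer to the first is no, for a simple reason: the fourth coefficient of a square is determined by the other coefficients of that square and of its subsquares. The difficulty lies in the second. The decoder must infer the missing coefficient from fine-scale data, which are exactly the data that compression discards. For the median, the loss of one pixel can then shift the whole picture.

We construct a transform for which this does not happen. It clips the average of four values to an interval around the middle two, and it widens the interval according to how much clipping has already been done at finer scales. For $1\le p<\infty$, any quantization of its coefficients with tolerance $\epsilon$ produces an image $\tilde f$ with $\mathcal N$ nonzero coefficients such that
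$$\|f-\tilde f\|_p^p+\mathcal N\epsilon^p\le C_p\min_{N\ge0}\big\{E_N(f)_p^p+N\epsilon^p\big\}. \tag{1.1}$$
We also show that for $p<1$ no nonredundant transform of the general type defined in Section II-A satisfies (1.1) uniformly in $m$. Within that type, the answer to the third question is therefore $p\ge1$.

The known results on bases stop short of $p=1$. For $1<p<\infty$, Temlyakov [4] proved that the largest Haar terms give a near-best Haar approximation. No basis of $L^1$ has the corresponding property, since it implies unconditionality [5]. Consider the Besov spaces $B_q^{\alpha,1}(L^q(I))$ of [1], defined by first differences, with $1/q=\alpha/2+1/p$ and $0<\alpha<2/p$. Oswald [6] showed that the Haar system is an unconditional basis for them exactly when $p>1$, and that they have trivial duals when $p<1$; see also [7]. In $L^1$ there are modified Haar selection rules that converge [8], and there are guarantees for Haar thresholding that lose a logarithm of the number of pixels [9].

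Nonredundant nonlinear transforms are familiar from the lifting scheme [10]. Examples are morphological wavelets [11], adaptive update steps that need no side information [12], and adaptive predictors [13]. Our answer to the first question is an observation of this kind. Median pyramids were analyzed in [14], and the stability of nonlinear multiscale transforms in [15]. We know of no earlier nonredundant transform that satisfies (1.1) in $L^1$ or characterizes the Besov spaces above for $p=1$.

In Section II, we define the nonredundant transform associated with a choice of local values, and we show why the obvious choices fail. Section III contains the new transform, its error bounds, and its extension to piecewise polynomials. In Section IV, we treat linear transforms and the case $p<1$. The proofs are in the Appendix. We work in exact arithmetic with finitely many pixels, and the constants in our upper bounds do not depend on $m$. We have not optimized these constants, and we report no experiments.

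## II. Nonredundant Decompositions

### A. Dropping the Fourth Coefficient

A *rule* assigns to each square $Q$ and each image $f$ a number $d_Q=d_Q(f)$ that depends only on $f|_Q$ and satisfies
$$d_Q(0)=0,\qquad d_Q(f+a)=d_Q(f)+a,\quad a\in\mathbb R.$$
Averages, medians, and clipped averages give rules. A rule need not be continuous, and it may vary with $Q$ and $m$.

If $Q$ is not a pixel, we denote its children by $Q_1,\dots,Q_4$ and put
$$\bar d_Q:=\frac14\sum_i d_{Q_i},\qquad h_Q:=\sum_i(d_{Q_i}-\bar d_Q)\chi_{Q_i},\qquad b_Q:=\bar d_Q-d_Q.$$
Then
$$f=d_I+\sum_Q(h_Q+b_Q\chi_Q). \tag{2.1}$$
We expand $h_Q=\sum_{\nu=1}^3c_Q^\nu\psi_Q^\nu$ in the three Haar functions of $Q$, normalized to take the values $\pm1$ on $Q$. Up to normalization, $b_Q$ is the fourth coefficient of [1, (3.16)].

The *transform* $Tf=(c_\lambda)$ consists of the $c_Q^\nu$ and of $c_0:=d_I$, for which we set $\psi_0:=\chi_I$. It omits all the $b_Q$ and has $4^m$ entries.

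*Lemma 1:* For every rule, $T$ is a bijection from $V_m$ onto $\mathbb R^{4^m}$. Two images have the same $h_R$ for all $R\subseteq Q$ if and only if they differ by a constant on $Q$.

### B. Compression

We use the quantization strategy of [1].

*Algorithm 1 (Transform Coding):* Given $\epsilon>0$ and $c=Tf$, choose any numbers $\tilde c_\lambda$ such that
$$\|(c_\lambda-\tilde c_\lambda)\psi_\lambda\|_p\le\epsilon,\qquad \tilde c_\lambda=0\ \text{ whenever }\ \|c_\lambda\psi_\lambda\|_p<\epsilon.$$
The compressed image is $\tilde f:=T^{-1}\tilde c$, and $\mathcal N$ is the number of nonzero $\tilde c_\lambda$.

Every such choice satisfies
$$\|(c_\lambda-\tilde c_\lambda)\psi_\lambda\|_p\le\min(\epsilon,\|c_\lambda\psi_\lambda\|_p). \tag{2.2}$$
By *thresholding* we mean the choice $\tilde c_\lambda=c_\lambda$ for all terms of norm at least $\epsilon$.

We call $T$ *near best in $L^p$ with constant $A$* if Algorithm 1 always gives
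$$\|f-\tilde f\|_p^p+\mathcal N\epsilon^p\le A\,K(f,\epsilon),\qquad K(f,\epsilon):=\min_{N\ge0}\{E_N(f)_p^p+N\epsilon^p\}. \tag{2.3}$$
Thresholding at $\epsilon=\|c_\lambda\psi_\lambda\|_p$ and taking $N=0$ shows that such a transform satisfies
$$\|c_\lambda\psi_\lambda\|_p^p\le A\|f\|_p^p\qquad\text{for all }\lambda. \tag{2.4}$$
Letting $\epsilon\to0$ shows that each $\chi_Q$ has at most $A$ nonzero coefficients.

### C. Rules That Fail

*Example 1: Averages.* Here $T$ is the Haar transform. The characteristic function of a pixel has $3m+1$ nonzero terms, all with the same $L^1$ norm. This is the obstruction found in [1].

*Example 2: Medians.* Let $d_Q$ be the midpoint of the interval of medians of $f$ on $Q$, and let $m\ge2$. Let $g$ be the characteristic function of the left half of $I$, and let $f=g+\chi_P$ for a pixel $P$ in the right half. Then $d_I(f)=1$, whereas $d_I(g)=1/2$. Thresholding in $L^1$ at $\epsilon=2\cdot4^{-m}$ removes the three fine coefficients caused by $P$ and keeps $c_0=1$. The decoder returns $g+1/2$. The error is $1/2$, although $K(f,\epsilon)\le3\epsilon$.

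*Example 3: Rules without memory.* Suppose that $d_Q=M(d_{Q_1},\dots,d_{Q_4})$, where $M$ is a fixed function that commutes with all affine maps of $\mathbb R$. If $M(1,0,0,0)\ne0$, then some single pixel has at least $m$ nonzero coefficients. Otherwise $M(0,1,1,1)=1$. In that case, form a set $G$ by discarding, at each level, the first child of every surviving square. Then $d_I(\chi_G)=1$ and $|G|=(3/4)^m$, which violates (2.4) for large $m$.

## III. A Clipped Average Transform with Memory

### A. The Transform

Example 3 shows that clipping is needed to remove an isolated peak, and that repeated clipping can inflate a small set. We therefore keep a record $\rho_Q$ of the clipping done inside $Q$.

*Algorithm 2 (Clipping with Memory):* For a pixel $Q$, let $d_Q$ be its value and let $\rho_Q:=0$. For the other squares, proceed from fine to coarse. Arrange the values of the children as $d_{(1)}\le\dots\le d_{(4)}$, and let $\sigma_Q$ be the sum of the three smallest of the numbers $\rho_{Q_i}$. Set
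$$d_Q:=\max\Big(d_{(2)}-\frac{\sigma_Q}{|Q|},\ \min\Big(d_{(3)}+\frac{\sigma_Q}{|Q|},\ \bar d_Q\Big)\Big),\qquad \rho_Q:=\sum_i\rho_{Q_i}+|Q|\,|b_Q|.$$

Adding a constant to $f$ leaves every $\rho_Q$ unchanged, so this is a rule. Neither $\rho_Q$ nor $b_Q$ is stored. If $x_1,\dots,x_4$ are the values of $h_Q$ on the children, then
$$|Q|b_Q=\operatorname{sgn}(\gamma_Q)\,(|\gamma_Q|-\sigma_Q)_+,\qquad \gamma_Q:=-|Q|\operatorname{median}(0,x_1,\dots,x_4). \tag{3.1}$$
The decoder computes $b_Q$ and $\rho_Q$ from (3.1) in one upward pass and sums (2.1) in one downward pass. Thus $T$ and $T^{-1}$ are continuous, and each takes $O(4^m)$ operations.

### B. Three Properties

The first lemma says that clipping cannot compound.

*Lemma 2:* For every square $Q$ and every constant $a$,
$$|Q|\,|d_Q-a|+\rho_Q\le3\int_Q|f-a|.$$

The constant is sharp. For the set $G$ of Example 3, induction gives $4^md_I=2\cdot3^m-2^m$ and $4^m\rho_I=3^m-2^m$.

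The second lemma says that any one child can be ignored.

*Lemma 3:* For every child $Q'$ of $Q$ and every constant $a$,
$$|Q|\,|d_Q-a|\le12\int_{Q\setminus Q'}|f-a|.$$

The third lemma is a conservation law. An error in the memory is either spent on a fourth coefficient or passed upward, and it is never enlarged. For two images, $\Delta$ denotes the difference of corresponding quantities.

*Lemma 4:* For any two images and every square $Q$ that is not a pixel,
$$|\Delta\rho_Q|+|Q|\,|\Delta b_Q|\le\sum_i|\Delta\rho_{Q_i}|+2|Q|\,\|\Delta h_Q\|_\infty.$$

### C. Error Bounds

In this section, $T$ is the transform of Algorithm 2.

*Theorem 1 (Stability):* For all arrays $c$ and $\tilde c$,
$$\|T^{-1}c-T^{-1}\tilde c\|_1\le3\sum_\lambda\|(c_\lambda-\tilde c_\lambda)\psi_\lambda\|_1. \tag{3.2}$$
If $c$ has $n$ nonzero entries, then $T^{-1}c$ is a linear combination of at most $4n$ functions $\chi_Q$.

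Our main result is the following.

*Theorem 2 (Error Bounds):* For each $1\le p<\infty$ there is a constant $A_p$, independent of $m$, with the following properties.

1) $T$ is near best in $L^p$ with constant $A_p$.
2) If $N\ge1$, $n\ge A_pN$, and $\tilde c$ keeps the $n$ coefficients of $f$ with the largest $\|c_\lambda\psi_\lambda\|_p$ and sets the rest to zero, then
$$\|f-T^{-1}\tilde c\|_p\le A_p^{1/p}E_N(f)_p.$$

A Haar function is a combination of four functions $\chi_Q$. Hence, at the cost of a constant factor in the number of terms, part 2) also matches the best $N$-term Haar approximation of each image. By Theorem 1, it likewise matches the best image of the form $T^{-1}c$ with $N$ nonzero coefficients. In this sense $T$ is a nonlinear substitute for a greedy basis in $L^1$.

For the Besov spaces we use the following result of DeVore and Popov [3], as stated in [1, Section III-B]. If $0<p<\infty$, $0<\alpha<2/p$, and $1/q=\alpha/2+1/p$, then
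$$\|f\|_{B_q^{\alpha,1}(L^q(I))}^q\approx\inf\Big\{\sum_Q\|a_Q\chi_Q\|_p^q:\ f=\sum_Qa_Q\chi_Q\Big\}. \tag{3.3}$$
For an image, no squares finer than pixels are needed in (3.3), and the constants do not depend on $m$.

*Theorem 3:* Let $p=1$, $0<\alpha<2$, and $1/q=\alpha/2+1$. With constants that depend only on $\alpha$,
$$\|f\|_{B_q^{\alpha,1}(L^q(I))}^q\approx\sum_\lambda\|c_\lambda\psi_\lambda\|_1^q,$$
and Algorithm 1 gives $\|f-\tilde f\|_1\le C\mathcal N^{-\alpha/2}\|f\|_{B_q^{\alpha,1}(L^q(I))}$ whenever $\mathcal N\ge1$.

The transform does not depend on $\alpha$. We claim a Lipschitz bound only for $T^{-1}$. The forward map is continuous, but we claim no modulus of continuity for it that is uniform in $m$.

### D. Piecewise Polynomials

Let $\Pi$ be the space of polynomials of total degree less than $r$, and now let images agree with a member of $\Pi$ on each pixel. A rule takes values $d_Q\in\Pi$ and commutes with the addition of members of $\Pi$.

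We take $\bar d_Q$ to be the $L^2(Q)$ projection of $\sum_id_{Q_i}\chi_{Q_i}$ onto $\Pi$, and we define $h_Q$ and $b_Q$ as before. We expand $d_I$ in a fixed basis of $\Pi$. We expand each $h_Q$ in a fixed basis of the piecewise polynomials on the children that are orthogonal to $\Pi$, transplanted from $I$ to $Q$. The number of coefficients again equals the dimension of the space of images. In the definition of $E_N$, we allow $a_Q\in\Pi$.

*Theorem 4:* For each $r\ge1$ there is a rule whose transform is a homeomorphism and satisfies (3.2) and Theorem 2, with constants that depend also on $r$.

## IV. Limits of Nonredundant Coding

### A. Linear Transforms Fail in $L^1$

Nonlinearity cannot be avoided in Theorem 3, however many coefficients are used.

*Theorem 5:* Let $0<q<1$. Suppose that every $f\in V_m$ has a finite expansion $f=\sum_jc_j(f)\psi_j$, where the $c_j$ are linear functionals and $\|\psi_j\|_1=1$. If
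$$\#\{j:\ |c_j(\chi_Q/|Q|)|\ge\epsilon\}\le A\epsilon^{-q}$$
for all squares $Q$ and all $\epsilon>0$, then $m\le C_qA^{2/q+1/(1-q)}$.

By (3.3), the functions $\chi_Q/|Q|$ are bounded in each space of Theorem 3. So for $p=1$ no linear expansion satisfies the coefficient count [1, (3.12)] uniformly in $m$.

### B. The Case $p<1$

We return to piecewise constants. The range of $p$ in Theorem 2 cannot be extended downward by any choice of rule.

*Theorem 6:* For $0<p<1$ and $A\ge1$ there is an $m_0$ such that, when $m\ge m_0$, no rule has a transform that is near best in $L^p$ with constant $A$. This remains true if (2.3) is required only for thresholding.

The obstruction concerns optimality for every image. On one smoothness class, fixed in advance, it is enough to take medians of medians over large blocks, as in the remedian of [16].

Call $m$ minus the level of a square its *height*, and fix an integer $L$. If the height of $Q$ is a positive multiple of $L$, let $d_Q$ be the midpoint median of the $4^L$ values $d_R$ that lie $L$ levels below $Q$. For the other squares that are not pixels, let $d_Q:=\bar d_Q$.

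*Theorem 7:* Let $0<p\le1$, $0<\alpha<2/p$, $1/q=\alpha/2+1/p$, and $L\alpha q>1$. For the rule just described, Algorithm 1 gives
$$\|f-\tilde f\|_p\le C\mathcal N^{-\alpha/2}\|f\|_{B_q^{\alpha,1}(L^q(I))}$$
whenever $\mathcal N\ge1$. The constant depends only on $p$, $\alpha$, and $L$.

## Appendix: Proofs of Theorems

*Proof of Lemma 1:* We show by induction that $f|_Q\mapsto(d_Q,(h_R)_{R\subseteq Q})$ is a bijection. This is clear for pixels. If it holds for the children of $Q$, then $f|_Q\mapsto(\bar d_Q,(h_R)_{R\subseteq Q})$ is a bijection, because $\bar d_Q$ and $h_Q$ are coordinates for the four numbers $d_{Q_i}$.

Adding $a$ to $f$ adds $a$ to both $\bar d_Q$ and $d_Q$ and changes no $h_R$. Hence the functions on $Q$ with given $(h_R)$ form one class modulo constants, and $d_Q$ takes each real value exactly once on that class. □

*Proof of Lemma 2:* We may take $a=0$. Following Burkholder's method [17], we exhibit a majorant that is subadditive over children. Let
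$$B(u,\rho):=|u|+\rho+2(|u|-2\rho)_+.$$
Put $v_i:=|Q_i|d_{Q_i}$, with the children labeled so that $v_1\le\dots\le v_4$. Put $\rho_i:=\rho_{Q_i}$, $u:=|Q|d_Q$, and
$$S:=\sum_i v_i,\quad \beta:=|u-S|,\quad V:=\sum_i|v_i|,\quad W:=\sum_i(|v_i|-2\rho_i)_+.$$
Then $u$ is $S$ clipped to $[4v_2-\sigma_Q,\,4v_3+\sigma_Q]$, and $\rho_Q=\sum_i\rho_i+\beta$. Since $|u|\le V+\beta$, we have $|u|-2\rho_Q\le W-\beta$, so
$$(|u|-2\rho_Q)_+\le W-\min(\beta,W). \tag{A.1}$$
We claim that
$$|u|+\beta\le V+2\min(\beta,W). \tag{A.2}$$
The bound $V+2\beta$ is clear, so it suffices to prove the bound $V+W$ when $\beta>0$. By symmetry, assume that $u=4v_2-\sigma_Q=S+\beta$.

If $u\le0$, then $|u|+\beta=-S\le V$. If $u>0$, then $v_2>0$ and $V+S=2\sum_i(v_i)_+\ge6v_2$. Therefore
$$|u|+\beta=2u-S\le V+2(v_2-\sigma_Q).$$
At least two of the three children that enter $\sigma_Q$ have $v_i\ge v_2$. Hence $W\ge2v_2-2\sigma_Q$, which proves (A.2).

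Together, (A.1) and (A.2) give $B(u,\rho_Q)\le\sum_iB(v_i,\rho_i)$. On a pixel, $B=3\int|f|$. The lemma follows by induction. □

*Proof of Lemma 3:* Use the same notation, with $a=0$ and $Q'=Q_j$. Both $|v_2|$ and $|v_3|$ are at most $\max_{i\ne j}|v_i|$, and $\sigma_Q\le\sum_{i\ne j}\rho_i$. Thus $|u|\le4\sum_{i\ne j}(|v_i|+\rho_i)$. Apply Lemma 2 to these three children. □

*Proof of Lemma 4:* By (3.1),
$$\rho_Q=\max_i\rho_{Q_i}+\max(\sigma_Q,|\gamma_Q|).$$
Fix $\gamma_Q$ and increase one $\rho_{Q_i}$ by $y$. Then $\rho_Q$ does not decrease, while $b_Q$ moves toward zero without crossing it. The quantity $\rho_Q-|Q||b_Q|=\sum_i\rho_{Q_i}$ increases by $y$. Hence $|\Delta\rho_Q|+|Q||\Delta b_Q|=y$.

With the $\rho_{Q_i}$ fixed, both $\rho_Q$ and $|Q|b_Q$ are 1-Lipschitz functions of $\gamma_Q$. Moreover, $|\Delta\gamma_Q|\le|Q|\|\Delta h_Q\|_\infty$. Changing the five arguments one at a time proves the lemma. □

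*Proof of Theorem 1:* Summing Lemma 4 over all squares and cancelling the terms $|\Delta\rho|$ gives
$$\sum_Q|Q||\Delta b_Q|\le2\sum_Q|Q|\|\Delta h_Q\|_\infty\le2\sum_{Q,\nu}\|\Delta c_Q^\nu\psi_Q^\nu\|_1.$$
Now (3.2) follows from (2.1). By (3.1), $h_Q=0$ implies $b_Q=0$, which gives the second statement. □

*Proof of Theorem 2:* 1) Let $g=\sum_{Q\in\Lambda_0}a_Q\chi_Q$ with $\#\Lambda_0=N$, and put $e:=f-g$. We must bound the left side of (2.3) by $C(\|e\|_p^p+N\epsilon^p)$.

For every constant $a$, we have $|Q||c_Q^\nu|\le\sum_i|Q_i||d_{Q_i}-a|$. Lemmas 2 and 3 therefore give
$$|Q||c_Q^\nu|\le3\int_Q|e|\qquad\text{if $g$ is constant on }Q, \tag{A.3}$$
$$|Q||c_Q^\nu|\le12\int_{Q\setminus Q''}|e|\qquad\text{if $g$ is constant on }Q\setminus Q'', \tag{A.4}$$
where $Q''$ is any grandchild of $Q$.

*Step 1: A tree.* Adjoin to $\Lambda_0$ the minimal squares $Q$ with $\|e\|_{L^p(Q)}\ge\epsilon/3$, and call the result $\Lambda$. The adjoined squares are disjoint, so $n:=\#\Lambda$ satisfies
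$$n\epsilon^p\le N\epsilon^p+3^p\|e\|_p^p. \tag{A.5}$$
If $\Lambda$ is empty, then Lemma 2 and (A.3) show that every term has norm less than $\epsilon$. Then $\tilde f=0=g$, $\mathcal N=0$, and there is nothing to prove. So assume $n\ge1$.

Let $\mathcal T$ be the set of squares, other than pixels, that contain a member of $\Lambda$. Let $\mathcal L$ be the set of maximal squares not in $\mathcal T$. The squares $R\in\mathcal L$ partition $I$, and $g$ is constant on each of them. By (A.3) and Hölder's inequality, every term belonging to a subsquare of $R$ has norm less than $\epsilon$. So $\tilde f$ is constant on $R$, and $\tilde\rho_R=0$. Lemma 2 gives
$$\rho_R\le3\int_R|e|,\qquad \|f-d_R\|_{L^p(R)}\le4\|e\|_{L^p(R)},\qquad R\in\mathcal L. \tag{A.6}$$

*Step 2: Counting.* We separate branch points from chains, as in [18]. Call $Q\in\mathcal T$ *regular* if all members of $\Lambda$ contained in $Q$ lie in one grandchild $Q''$. Then (A.4) applies to $Q$. Let $\mathcal E$ be the rest of $\mathcal T$.

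At most $n-1$ squares have two or more children that contain members of $\Lambda$. Each square of $\mathcal E$ is one of these, a member of $\Lambda$, or the parent of such a square. Hence $\#\mathcal E\le4n$.

Suppose that $Q$ is regular and $x\in Q\setminus Q''$. Any square of $\mathcal T$ inside $Q$ that contains $x$ must meet $Q''$, and so must contain $Q''$ strictly. Thus $Q$ is one of the two smallest squares of $\mathcal T$ that contain $x$. It follows that no point lies in more than two of the sets $Q\setminus Q''$.

A coefficient of a regular square can survive quantization only if $12\|e\|_{L^p(Q\setminus Q'')}\ge\epsilon$. Therefore
$$\mathcal N\le1+12n+6\cdot12^p\epsilon^{-p}\|e\|_p^p. \tag{A.7}$$

*Step 3: The error.* Summing (2.1) down to $\mathcal L$ for both images gives
$$f-\tilde f=\Delta d_I+\sum_{Q\in\mathcal T}(\Delta h_Q+\Delta b_Q\chi_Q)+\sum_{R\in\mathcal L}(f-d_R)\chi_R. \tag{A.8}$$
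The first term has norm at most $\epsilon$. By (A.6), the last sum has norm at most $4\|e\|_p$.

For the middle sum, put $\delta_Q:=|Q|\|\Delta h_Q\|_\infty$ and $w_Q:=\delta_Q+|Q||\Delta b_Q|$. By (2.2) and (A.4),
$$\delta_Q\le3\epsilon|Q|^{1-1/p}\quad(Q\in\mathcal E),\qquad \delta_Q\le36\int_{Q\setminus Q''}|e|\quad(Q\text{ regular}).$$
Let $H:=\epsilon\sum_{Q\in\mathcal E}|Q|^{-1/p}\chi_Q$. Fix $P\in\mathcal T$ and sum Lemma 4 over the squares of $\mathcal T$ contained in $P$. With (A.6), this gives
$$\sum_{Q\in\mathcal T,\,Q\subseteq P}w_Q\le3\int_P|e|+3\sum_{Q\in\mathcal T,\,Q\subseteq P}\delta_Q\le\int_PF,\qquad F:=9H+219|e|. \tag{A.9}$$
At each point, the sum defining $H$ is dominated by a geometric series. Hence $H^p\le C\epsilon^p\sum_{Q\in\mathcal E}\chi_Q/|Q|$, and $\|H\|_p^p\le Cn\epsilon^p$.

The middle sum in (A.8) is bounded pointwise by $\Phi:=\sum_{Q\in\mathcal T}w_Q\chi_Q/|Q|$. We claim that $\|\Phi\|_p\le p\|F\|_p$. For $p=1$, take $P=I$ in (A.9).

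For $p>1$, we use the usual Carleson embedding argument. Let $\varphi\ge0$ have averages $\varphi_Q$ and dyadic maximal function $\varphi^*$. Applying (A.9) to the maximal squares of $\mathcal T$ with $\varphi_Q>y$, and then Doob's inequality, we obtain
$$\int\Phi\varphi=\int_0^\infty\sum_{\varphi_Q>y}w_Q\,dy\le\int_0^\infty\int_{\{\varphi^*>y\}}F\,dx\,dy=\int F\varphi^*\le p\|F\|_p\|\varphi\|_{p/(p-1)}.$$
This proves the claim. Hence $\|f-\tilde f\|_p^p\le C(\|e\|_p^p+n\epsilon^p)$. Part 1) now follows from (A.5) and (A.7).

2) If $f$ has at most $n$ nonzero coefficients, the error is zero. Otherwise let $\epsilon>0$ be the norm of the $n$th largest term. Then $\tilde c$ is a possible output of Algorithm 1, with $\mathcal N=n$. Part 1) gives
$$\|f-T^{-1}\tilde c\|_p^p\le A_pE_N(f)_p^p+(A_pN-n)\epsilon^p,$$
and the last term is not positive. □

*Proof of Theorem 3:* Let $f=\sum_Qa_Q\chi_Q$, and put $t_Q:=\|a_Q\chi_Q\|_1$. Keeping the terms with $t_Q>\epsilon$ shows that $K(f,\epsilon)\le\sum_Q\min(t_Q,\epsilon)$. Theorem 2, applied to thresholding, gives
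$$\sum_\lambda\|c_\lambda\psi_\lambda\|_1^q=q\int_0^\infty\epsilon^{q-1}\mathcal N(\epsilon)\,d\epsilon\le A_1q\sum_Q\int_0^\infty\epsilon^{q-2}\min(t_Q,\epsilon)\,d\epsilon=\frac{A_1}{1-q}\sum_Qt_Q^q.$$
Conversely, $|b_Q|\le\|h_Q\|_\infty$ by (3.1). So (2.1) is a representation of $f$ for which the sum in (3.3) is at most $C\sum_\lambda\|c_\lambda\psi_\lambda\|_1^q$. This proves the equivalence.

Write $Z^q:=\sum_\lambda\|c_\lambda\psi_\lambda\|_1^q$. Then $\mathcal N\le\epsilon^{-q}Z^q$. By (2.2) and (3.2),
$$\|f-\tilde f\|_1\le3\epsilon^{1-q}Z^q\le3\mathcal N^{-\alpha/2}Z.\qquad\square$$

*Proof of Theorem 4:* For $P\in\Pi$, define
$$\|P\|_Q:=\sup\Big\{\int_QP\pi:\ \pi\in\Pi,\ \|\pi\|_{L^\infty(Q)}\le1\Big\}.$$
This norm is equivalent to $|Q|\|P\|_{L^\infty(Q)}$, with constants that depend only on $r$. It satisfies $\|P\|_Q\le\int_Q|P|$, and $\|\bar d_Q\|_Q\le\sum_i\|d_{Q_i}\|_{Q_i}$.

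Expand the four polynomials $d_{Q_i}$ in the monomial basis scaled to $Q$. Form $M_Q\in\Pi$ by taking, for each monomial, the average of the middle two coefficients. By equivalence of norms, there is a constant $C_0\ge1$ such that
$$\|M_Q\|_Q\le C_0\sum_{i\ne j}\|d_{Q_i}\|_{Q_i}\qquad\text{for every }j.$$
The difference $\gamma:=\bar d_Q-M_Q$ depends only on $h_Q$, and $\|\Delta\gamma\|_Q\le C|Q|\|\Delta h_Q\|_\infty$.

Let $t:=1/(16C_0)$, and let $\sigma=\sigma_Q$ be as in Algorithm 2. Put
$$s:=\|\gamma\|_Q,\qquad \tau:=(s-\sigma)_+,\qquad \beta:=\max(t\tau,\ s-\sigma/t),$$
so that $t\tau\le\beta\le\tau\le s$. The rule is
$$b_Q:=(\beta/s)\gamma,\qquad d_Q:=\bar d_Q-b_Q,\qquad \rho_Q:=\sum_i\rho_{Q_i}+\tau,$$
with $b_Q:=0$ if $s=0$, and $\rho_Q:=0$ on pixels. The proof of Lemma 1 applies with $\Pi$ in place of the constants. The transform and its inverse are given by continuous formulas. We now verify the analogues of Lemmas 2–4.

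*Lemma 2.* Define
$$U(Q):=\|d_Q\|_Q+\tfrac t2\rho_Q,\qquad W_\mu(Q):=(\|d_Q\|_Q-\mu\rho_Q)_+.$$
We show that $B:=U+\frac32W_{2t}+\frac3tW_2$ is subadditive over children. By the *increase* of one of these quantities we mean its value on $Q$ minus its sum over the children.

Let $V:=\sum_i\|d_{Q_i}\|_{Q_i}$, and let $V'$ be the same sum over the three children that enter $\sigma$. If $\tau=0$, then $\|d_Q\|_Q\le V$, and no term of $B$ increases. Assume $\tau>0$, so that $\sigma<s$.

Suppose first that $V'\le4ts$. Then $\|M_Q\|_Q\le s/4$ and $\|\bar d_Q\|_Q\ge3s/4$. Since $d_Q=(1-\beta/s)\bar d_Q+(\beta/s)M_Q$, we get $\|d_Q\|_Q\le V-\beta/2$. As $t\tau\le\beta$, again no term increases.

Suppose next that $V'>4ts$. Since $\|d_Q\|_Q\le V+\beta$, the increase of $U$ is at most $3\beta/2$. With $\Sigma_\mu:=\sum_iW_\mu(Q_i)$, we have
$$W_\mu(Q)\le(\Sigma_\mu+\beta-\mu\tau)_+,\qquad \Sigma_\mu\ge V'-\mu\sigma.$$
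There are two cases.

- If $\beta=t\tau$, then $\Sigma_{2t}\ge2ts\ge\beta$. So $W_{2t}$ decreases by at least $\beta$, and $W_2$ does not increase.
- If $\beta>t\tau$, then $\sigma<ts$ and $\Sigma_2\ge2ts\ge t\beta$. So $W_2$ decreases by at least $t\beta$, and $W_{2t}$ increases by at most $\beta$.

In both cases $B$ does not increase. Induction, applied to $f-P$, gives $\|d_Q-P\|_Q+\rho_Q\le C\int_Q|f-P|$ for all $P\in\Pi$.

*Lemma 3.* We have $\|d_Q\|_Q\le\|M_Q\|_Q+s-\beta\le\|M_Q\|_Q+\sigma/t$. Both terms are bounded by $C\sum_{i\ne j}(\|d_{Q_i}\|_{Q_i}+\rho_{Q_i})$ for every $j$. The preceding estimate, applied to $f-P$ on these three children, gives $\|d_Q-P\|_Q\le C\int_{Q\setminus Q_j}|f-P|$.

*Lemma 4.* Again $\rho_Q=\max_i\rho_{Q_i}+\max(\sigma,s)$. With $\gamma$ fixed, changing one $\rho_{Q_i}$ by $y$ gives $|\Delta\rho_Q|+|\Delta\tau|=|y|$ and $t|\Delta\beta|\le|\Delta\tau|$. With the $\rho_{Q_i}$ fixed, $\rho_Q$ and $\beta$ are 1-Lipschitz in $s$. Since $0\le\beta\le s$, it follows that $b_Q$ is 3-Lipschitz in $\gamma$. Hence
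$$|\Delta\rho_Q|+t\|\Delta b_Q\|_Q\le\sum_i|\Delta\rho_{Q_i}|+C|Q|\|\Delta h_Q\|_\infty.$$

The proofs of (3.2) and Theorem 2 use only these three estimates and equivalence of norms on $\Pi$. They apply with "constant" replaced by "a member of $\Pi$," with $|b_Q|$ replaced by $\|b_Q\|_{L^\infty(Q)}$, and with the numerical constants replaced by constants that depend on $r$. □

*Proof of Theorem 5:* We use the standard fact that a bounded martingale in Hilbert space cannot have many large increments. Let $x_Q:=(c_j(\chi_Q/|Q|))_j$. Its $n$th largest entry in absolute value is at most $(A/n)^{1/q}$. Hence $\|x_Q\|_{\ell^2}^2\le C_qA^{2/q}$. Also $1\le\|x_Q\|_{\ell^1}\le C_qA^{1/q}$, so $A$ is bounded below.

Let $Q'$ be a child of $Q$, and put $y:=x_{Q'}-x_Q$. Separating the $n$ largest entries of both sequences gives
$$\frac32=\Big\|\frac{\chi_{Q'}}{|Q'|}-\frac{\chi_Q}{|Q|}\Big\|_1\le\|y\|_{\ell^1}\le\sqrt{2n}\,\|y\|_{\ell^2}+C_qA^{1/q}n^{1-1/q}.$$
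Choose $n\le C_q'A^{1/(1-q)}$ so that the last term is at most $1/2$. Then $\|y\|_{\ell^2}^2\ge1/(2n)$.

By linearity, $x_Q$ is the average of the four $x_{Q_i}$. Thus the average of $\|x_{Q_i}\|_{\ell^2}^2$ exceeds $\|x_Q\|_{\ell^2}^2$ by at least $1/(2n)$. Some pixel $P$ therefore has $m/(2n)\le\|x_P\|_{\ell^2}^2\le C_qA^{2/q}$. □

*Proof of Theorem 6:* The idea comes from the proof that $L^p$ has a trivial dual [19]. We erase a constant image in many small steps while holding $c_0$ fixed. Assume that (2.3), and hence (2.4), holds for thresholding.

*Step 1: One perturbation.* Let $f$ be constant on the squares of level $k$. Let $e$ be an image with $\int_R|e|^p\le\eta|R|$ on each such square $R$. By Lemma 1, there is an image $f'$ that has the coefficients of $e$ at all levels $\ge k$ and the coefficients of $f$ elsewhere, including $c_0$. Moreover, $w:=f'-f-e$ is constant on the squares of level $k$. We claim that
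$$\|w\|_1\le C\eta^{1/p},\qquad C=C(p,A). \tag{A.10}$$

Take $\epsilon^p:=2A\eta4^{-k}$. By (2.4), applied to each $e\chi_R$, all terms of $f'$ at levels $\ge k$ have norm less than $\epsilon$. So $f$ and $f'$ have the same thresholded coefficients.

Let $P$ be a square of level at most $k$. The images $f\chi_P$ and $f'\chi_P$ have the same thresholded coefficients on all subsquares of $P$. By Lemma 1, their compressed images differ on $P$ by a constant $a_P$, and $a_I=0$. Using the $4^k|P|$ squares of level $k$ in $P$, we find
$$K(f\chi_P,\epsilon)\le2A\eta|P|,\qquad K(f'\chi_P,\epsilon)\le3A\eta|P|.$$
Now (2.3) and the subadditivity of $\|\cdot\|_p^p$ give
$$\int_P|w-a_P|^p\le6A^2\eta|P|.$$

We pass to $L^1$ by the John–Strömberg argument [20]. Rescale $w$ and the $a_P$ so that the right side is $|P|$. Let $X$ be the maximum of $|P|^{-1}\int_P|w-a_P|$ over the squares of level at most $k$.

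For a given $P$, select its maximal subsquares $P_j$ of level at most $k$ on which the average of $|w-a_P|^p$ exceeds 2. Their total measure is at most $|P|/2$. On each of them that average is at most 8, so $|a_{P_j}-a_P|^p\le9$. Outside them, $|w-a_P|^p\le2$. Hence $X\le9^{1/p}+X/2$. Since $a_I=0$, this proves (A.10).

*Step 2: Iteration.* Let $\eta:=4^{-\ell}$ and $n:=\ell4^\ell$, and suppose that $m\ge n\ell$. Put $G_0:=I$. Obtain $G_{j+1}$ by removing one square of level $(j+1)\ell$ from each square of level $j\ell$ in $G_j$.

Start with $f_0:=1$. For $0\le j<n$, apply Step 1 with $f=f_j$, $k=j\ell$, and $e=\chi_{G_{j+1}}-\chi_{G_j}$, and call the result $f_{j+1}$. It is constant on the squares of level $(j+1)\ell$, so the process can continue.

We obtain $d_I(f_n)=1$ and $f_n=\chi_{G_n}+\sum_{j<n}w_j$. By (2.4) and (A.10),
$$A^{-1/p}\le\|f_n\|_p\le\|f_n\|_1\le(1-\eta)^n+Cn\eta^{1/p}\le\exp(-\ell)+C\ell\,4^{\ell(1-1/p)}.$$
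Since $p<1$, this is false for large $\ell$. □

*Proof of Theorem 7:* Call $Q$ a *median square* if its height is a positive multiple of $L$. For all other squares $b_Q=0$. For a median square, $-b_Q$ is the median of the values of $\sum_Ph_P$, where $P$ runs over $Q$ and its subsquares fewer than $L$ levels below it. Thus $|\Delta b_Q|\le\sum_P\|\Delta h_P\|_\infty$. Since $p\le1$, (2.1) gives
$$\|f-\tilde f\|_p^p\le C\sum_\lambda\|(c_\lambda-\tilde c_\lambda)\psi_\lambda\|_p^p. \tag{A.11}$$

Next let $f=\sum_Pa_P\chi_P$, and put
$$t_P:=\|a_P\chi_P\|_p,\qquad x_Q:=|Q|^{1/p}\Big|d_Q-\sum_{P\supseteq Q}a_P\Big|.$$
On pixels, $x_Q=0$. At least half of any list of numbers are as large in absolute value as its median. Since $q<1$ and $1-q/p=\alpha q/2$, every median square satisfies
$$x_Q^q\le2^{1-L\alpha q}\sum_Rx_R^q+C\sum_Pt_P^q.$$
Here $R$ runs over the subsquares exactly $L$ levels below $Q$, and $P$ runs over the proper subsquares at most $L$ levels below $Q$.

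Because $2^{1-L\alpha q}<1$, summation shows that $\sum x_Q^q\le C\sum t_P^q$ over the median squares. Every other value $d_Q$ is an average of values at median squares or pixels fewer than $L$ levels below $Q$. So the same bound holds for the sum over all squares. Finally,
$$\|c_Q^\nu\psi_Q^\nu\|_p\le4^{1/p}\max_i(x_{Q_i}+t_{Q_i}),\qquad |c_0|\le x_I+t_I.$$
By (3.3), $Z^q:=\sum_\lambda\|c_\lambda\psi_\lambda\|_p^q\le C\|f\|^q_{B_q^{\alpha,1}(L^q(I))}$. Since $\mathcal N\le\epsilon^{-q}Z^q$, (2.2) and (A.11) give
$$\|f-\tilde f\|_p^p\le C\epsilon^{p-q}Z^q\le C\mathcal N^{-\alpha p/2}Z^p.\qquad\square$$
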